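# The exact tolerance of universal confidence sets for the modes of a Hölder regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set for the modes of a regression function should cover them and should contain only points that are optimal up to a small tolerance. We find the smallest possible tolerance, with its exact asymptotic constant. The responses are bounded, the design density is bounded below, and the regression function lies in a known Hölder ball of order $s$ on $\mathbb R^d$ and attains its maximum inside the design region. The error probability may be fixed below $1/2$ or polynomially small. The usual relaxation argument costs four times the error of uniform estimation. At a fixed level, the optimal factor for covering all modes is $3$ for $s\le1$, $3.004\ldots$ for $s=2$ and $d=1$, and $2+2^{d/(2s+d)}$ for $s>2$. We also find the smaller constant for covering one mode. The bounds are attained by sets whose coverage holds for every sample size.

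## 1. Introduction

Let $(X,Y)$ be a random vector with $X\in\mathbb R^d$ and $|Y|\le1$, and let
$$m(x):=E(Y\mid X=x).\tag{1.1}$$
From $n$ independent copies of $(X,Y)$ we want to locate the maximum points of $m$ in $\chi=[0,1]^d$. There may be many of them. Write
$$\Psi_\rho:=\{x\in\chi: m(x)\ge \max\nolimits_\chi m-\rho\},$$
so that $\Psi_0$ is the solution set.

Universal confidence sets cover $\Psi_0$ with a prescribed probability for each $n$. They go back to Pflug [Pf03] and Vogel [Vog08]. Sinotina and Vogel [SV12, Theorems 2.2 and 4.1] treat multimodal regression functions by relaxation. If $\sup_\chi|\hat m-m|\le\beta_n$, then the set $C$ of $2\beta_n$-optimal points of $\hat m$ satisfies
$$\Psi_0\subset C\subset\Psi_{4\beta_n}.\tag{1.2}$$
For two derivatives and $d=1$, their $\beta_n$ has order $n^{-1/4}$. Korostelev [Kor93] and Donoho [Don94] found the sharp error of uniform estimation in Gaussian models. In the notation of Section 2 it is $a\psi_n$, which in this case has order $(\log n/n)^{2/5}$. Inserting it in (1.2) gives the tolerance $4a\psi_n$.

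We ask how small the tolerance can be when all random sets $C$ are allowed. For two derivatives, $d=1$ and a fixed level, the answer is $3.004\ldots a\psi_n$ if all modes must be covered, and $2.152\ldots a\psi_n$ if one is enough. Theorem 2.1 gives the answer for every smoothness and dimension, together with its dependence on a polynomially small error probability.

The closest work on the exact constant concerns other targets. Lepskii [Lep93] estimated the value of the maximum, Lepski and Tsybakov [LT00] tested in the supremum norm, and Korostelev [Kor96] studied large deviations of regression estimators. For sets of optimal points, Rohde and Dümbgen [RD08] constructed multiscale confidence sets, and Kim and Ramdas [KR25] obtained minimax rates for finitely many alternatives. Minsker [Min13] and Zheng et al. [ZWWN26] obtained rates under sequential design. We know of no exact constant in the literature for the two inclusions in (1.2).

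Several of our tools are borrowed. The reduction to extremal problems follows [Don94], and confidence regions defined by local residuals appear in [DK01] and [DS01]. Hiding a peak among many locations is the device of [Kor93] and [LT00]. Mixing two populations of locations is familiar from support recovery [BNST18].

Section 2 contains the definitions and the main theorem. Section 3 constructs the optimal sets, and Section 4 proves the lower bound. We then discuss the role of the confidence level. The constants are evaluated in the Appendix.

## 2. Universal confidence sets and their tolerance

Let $s=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$. Put
$$[u]:=\sup_{x\ne y}\frac{|D^ku(x)-D^ku(y)|}{|x-y|^\beta},\qquad \Sigma:=\{u\in C^k(\mathbb R^d):[u]\le1\}.$$
Here $|\cdot|$ is the Euclidean or operator norm. By $\|\cdot\|$ we denote the norm of $L^2(\mathbb R^d)$.

Fix $L>0$, an open set $O\supset\chi$, and $g_0>0$ with $g_0\operatorname{vol}(O)<1$. Let $\mathcal F$ consist of the functions $f:\mathbb R^d\to[-1,1]$ with $[f]\le L$ that attain their supremum over $\mathbb R^d$ in $\chi$. The model consists of all distributions such that

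(A1) $|Y|\le1$ and $m\in\mathcal F$,

(A2) $X$ has a density $g$ with $g\ge g_0$ on $O$.

We consider random sets $C\subset\chi$ for which the events $\{x\in C\}$ are measurable. Other probabilities may be read as outer probabilities. The index $\theta=1$ refers to *strong* coverage and $\theta=0$ to *weak* coverage:
$$P(\Psi_0\not\subset C)\le\alpha\quad(\theta=1),\qquad P(\Psi_0\cap C=\emptyset)\le\alpha\quad(\theta=0).\tag{2.1}$$
The set has *tolerance* $\rho$ if
$$P(C\not\subset\Psi_\rho)\le\alpha.\tag{2.2}$$
Let $\rho_\theta(n,\alpha)$ be the infimum of the $\rho$ for which some $C$ satisfies (2.1) and (2.2) throughout the model.

No growth condition is imposed. If $m(x)\le\max m-\mu(\operatorname{dist}(x,\Psi_0))$ on $\chi$, then $C\subset\Psi_\rho$ gives $\mu(\operatorname{dist}(x,\Psi_0))\le\rho$ on $C$. Thus (2.2) makes $C$ an inner approximation for every growth function $\mu$ at once.

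The scale of the problem is given by
$$r:=\frac{2s}{2s+d},\quad \ell:=(1-r)\log n,\quad \psi=\psi_n:=L^{1-r}\Big(\frac{2\ell}{ng_0}\Big)^{r/2},\quad h:=(\psi/L)^{1/s}.$$
These quantities satisfy
$$ng_0\psi^2h^d=2\ell,\qquad \log h^{-d}\sim\ell.\tag{2.3}$$

We need three constants, which depend only on $s$ and $d$:
$$\begin{aligned}
a&:=\sup\{u(0):u\in\Sigma,\ \|u\|\le1\},\\
b&:=\sup\{u(0):u,v\in\Sigma,\ v\le0,\ \|u-v\|\le1\},\\
c&:=\sup\{u(z)-u(0):z\in\mathbb R^d,\ u,v\in\Sigma,\ v\le v(0),\ \|u-v\|\le1\}.
\end{aligned}$$
Put $a':=2^{1-r}a$. Taylor's formula on a unit cube and the equivalence of norms on polynomials show that $a<\infty$.

The dilation $u\mapsto\lambda^su(\cdot/\lambda)$ preserves $\Sigma$ and multiplies norms by $\lambda^{s/r}$. Also $(u-v)/2\in\Sigma$ for $u,v\in\Sigma$. Hence, for all $u,v\in\Sigma$ and $y,z\in\mathbb R^d$,
$$|u(y)-v(y)|\le a'\|u-v\|^r,\qquad u(z)-\sup v\le b\|u-v\|^r,\tag{2.4}$$
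$$u(z)-u(y)\le c\|u-v\|^r\quad\text{if }v(y)=\sup v.\tag{2.5}$$
In particular, $a\le b\le a'$ and $c\le a'+b$.

For $t\ge0$ define
$$F_\theta(t):=\max_{0\le p,q\le t}\Big\{b\big(\sqrt{1+p}+\sqrt q\big)^r+a'\big(\sqrt{\theta+t-p}+\sqrt{1+t-q}\big)^r\Big\},$$
$$G_\theta(t):=c\big(\sqrt{\theta+t}+\sqrt t\big)^r,\qquad\Gamma_\theta(t):=\max\{F_\theta(t),G_\theta(t)\}.$$
The term $F_\theta$ accounts for points of $C$ far from the true mode, and $G_\theta$ for points near it.

**Theorem 2.1 (Exact Tolerance)** *Consider the model (A1), (A2). Assume that $\limsup\alpha_n<1/2$ and $\log(1/\alpha_n)/\ell\to t\in[0,\infty)$. Then, for $\theta\in\{0,1\}$,*
$$\rho_\theta(n,\alpha_n)=(\Gamma_\theta(t)+o(1))\,\psi_n.$$
*In particular, for fixed $\alpha\in(0,1/2)$ the constants are*
$$\Gamma_1(0)=b+2a,\qquad\Gamma_0(0)=b+2^{1-r}a.\tag{2.6}$$

The first assertion is the combination of Theorems 3.3 and 4.3. Formula (2.6) follows from $c\le a'+b$.

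Both halves of the proof require cutting off functions with almost no increase of the Hölder constant.

**Lemma 2.2** *(i) Let $u,v\in\Sigma$, $w=u-v$ and $R\ge1$. Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, with $|D^j\zeta|\le K/R$ for $1\le j\le k+1$. Assume that $|D^jw|\le K$ on $\operatorname{supp}\zeta$ for $0\le j\le k$. Then $[v+\zeta w]\le1+O(R^{-\beta})$, with a constant depending only on $K,s,d$.*

*(ii) There are smooth, compactly supported $\zeta_\Lambda:\mathbb R^d\to[0,1]$, equal to one on balls that increase to $\mathbb R^d$, such that $\limsup_{\Lambda\to\infty}[\zeta_\Lambda u]\le1$ for every $u\in\Sigma$.*

*Proof.* By the Leibniz rule,
$$D^k(v+\zeta w)=(1-\zeta)D^kv+\zeta D^ku+E,$$
where $E$ is a sum of products of $D^j\zeta$ and $D^{k-j}w$ with $1\le j\le k$. The increment of $D^k(v+\zeta w)$ between $x$ and $y$ therefore has norm at most
$$|x-y|^\beta+|\zeta(x)-\zeta(y)|\,|D^kw(y)|+|E(x)-E(y)|.\tag{2.7}$$

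(i) If neither point lies in $\operatorname{supp}\zeta$, the last two terms vanish. Otherwise we may assume that $y\in\operatorname{supp}\zeta$. The middle term is then $O(\min\{1,|x-y|/R\})=O(R^{-\beta})|x-y|^\beta$. Both $E$ and $DE$ are $O(1/R)$, which handles the last term.

(ii) Let $\langle y\rangle=(1+|y|^2)^{1/2}$ and $\zeta_\Lambda(y)=\vartheta(\Lambda^{-1}\log\langle y\rangle)$. Here $\vartheta$ is smooth and nonincreasing, equals one on $(-\infty,1]$, and vanishes on $[2,\infty)$. We use (2.7) with $v=0$ and $\langle y\rangle\le\langle x\rangle$. With constants $K$ depending on $u$, we have $|D^ju(y)|\le K\langle y\rangle^{s-j}$ for $j\le k$, and $|D^j\zeta_\Lambda(y)|\le K\Lambda^{-1}\langle y\rangle^{-j}$ for $1\le j\le k+1$.

The middle term of (2.7) is at most
$$K\Lambda^{-1}\langle y\rangle^\beta\log(1+|x-y|/\langle y\rangle)=O(\Lambda^{-1})|x-y|^\beta.$$
Moreover, $|E(y)|\le K\Lambda^{-1}\langle y\rangle^\beta$ and $|DE(y)|\le K\Lambda^{-1}\langle y\rangle^{\beta-1}$. If $|x-y|\le\langle y\rangle/2$, we use the bound on $DE$. Otherwise $\langle x\rangle\le3|x-y|$, and we use the bound on $E$. In both cases the last term is $O(\Lambda^{-1})|x-y|^\beta$. □

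## 3. Approximation of the solution set

Divide $\mathbb R^d$ into half-open cubes of side $\Delta:=n^{-1/(2s+d)}$, called blocks. Let $N$ be the number of blocks that meet $\chi$, so that $\log N\sim\ell$. Choose positive integers
$$J=J_n\sim(\log n)^{1/(2s+d)}\log\log n.$$
The window $W(x)$ is the cube of $(2J+1)^d$ blocks centred at the block of $x$. The larger window $W^*(x)$ is the concentric cube of $D:=(6J+1)^d$ blocks. Note that $D=o(\ell)$.

Let $N_B$ be the number of design points in the block $B$. For a union $V$ of blocks, and for $j=0,1,2$, put
$$S(f,V)^2:=\sum_{B\subset V,\ N_B>0}\frac1{N_B}\Big(\sum_{X_i\in B}(Y_i-f(X_i))\Big)^2,\qquad \tau_j:=\sqrt D+\sqrt{2\log(4N^j/\alpha)}.$$
Call $(f,x)\in\mathcal F\times\chi$ *$\theta$-admissible* if $f(x)=\max f$ and, for all $y\in\chi$,
$$S(f,W^*(x))\le\tau_\theta,\qquad S(f,W(y))\le\tau_1,\qquad S(f,W(x)\cup W(y))\le\tau_{1+\theta}.\tag{3.1}$$
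Our confidence set is
$$C^\theta:=\{x\in\chi:(f,x)\text{ is $\theta$-admissible for some }f\}.$$
It uses $s$ and $L$, but no knowledge of $g$ or $g_0$. The events $\{x\in C^\theta\}$ are measurable because $\mathcal F$ is compact under locally uniform convergence.

**Lemma 3.1** *Assume (A1), and let $n\ge1$, $\alpha\in(0,1)$ and the design distribution be arbitrary. With probability at least $1-3\alpha/4$, the pairs $(m,x)$, $x\in\Psi_0$, are all $1$-admissible. For each fixed $x\in\Psi_0$, the pair $(m,x)$ is $0$-admissible with probability at least $1-3\alpha/4$. In particular, $C^\theta$ satisfies (2.1).*

*Proof.* Condition on the design. By Hoeffding's lemma, the normalized block sums in $S(m,V)$ are independent, centred, and sub-Gaussian with variance proxy one. The Euclidean norm of at most $D$ such variables exceeds $\sqrt D+\sqrt{2z}$ with probability at most $e^{-z}$ [HKZ12]. Hence
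$$P(S(m,V)>\tau_j)\le\alpha/(4N^j)$$
for each set $V$ in (3.1). If $x$ ranges over $\chi$, the three conditions involve at most $N$, $N$ and $N^2$ sets. For fixed $x$, they involve at most $1$, $N$ and $N$ sets. The union bound finishes the proof. □

For the rest of this section, assume (A2) as well and let $\alpha=\alpha_n$ be as in Theorem 2.1. Then
$$\tau_j^2/(2\ell)\to j+t.\tag{3.2}$$
For large $n$ all windows $W^*(x)$, $x\in\chi$, lie in $O$. Since $n\Delta^d=n^r$, Chernoff's inequality shows that
$$N_B\ge(1-n^{-r/4})\,ng_0\Delta^d\quad\text{for all blocks }B\subset O,\tag{3.3}$$
except with probability $O(n)\exp(-g_0n^{r/2}/2)$. This is eventually at most $\alpha_n/4$.

The next lemma converts a local fit into a global $L^2$ bound.

**Lemma 3.2** *Assume (3.3). Let $f\in\mathcal F$, $u:=m(h\,\cdot)/\psi$ and $v:=f(h\,\cdot)/\psi$. Let $V=W(x)\cup W(x')$, where $x,x'\in\chi$ may coincide. Suppose that*
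$$e(V):=\frac{S(m,V)+S(f,V)}{\sqrt{2\ell}}\le K.$$
*Then there is a function $\tilde u$ that agrees with $u$ at $x/h$ and $x'/h$ and satisfies*
$$[\tilde u]\le1+o(1),\qquad\|\tilde u-v\|\le e(V)+o(1).$$
*For fixed $K$, the error terms are uniform in $m,f,x,x'$ and the sample.*

*Proof.* We have $u,v\in\Sigma$. Put $w=u-v$, $\eta=\Delta/h$ and $R=J\eta$. Then
$$\eta\asymp(\log n)^{-1/(2s+d)},\qquad R\asymp\log\log n.$$
The mean of $m-f$ over the design points in $B$ equals $\psi w(y_B)$ for some $y_B\in B/h$. The triangle inequality, (3.3) and (2.3) give
$$\sum_{B\subset V}\eta^dw(y_B)^2\le(1+o(1))\,e(V)^2.\tag{3.4}$$

The set $V/h$ is a union of possibly overlapping cubes $Q$, each made of rescaled blocks and having side between 1 and 2. Let $\pi$ be the Taylor polynomial of $w$ of degree $k$ at the centre of $Q$. Since $[w]\le2$, the remainder $w-\pi$ and its derivatives up to order $k$ are $O(1)$ on $Q$.

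By the equivalence of norms on polynomials, $\pi$ oscillates by $O(\eta)\|\pi\|_{L^2(Q)}$ on each rescaled block of $Q$. So (3.4) yields
$$\|\pi\|_{L^2(Q)}\le O(1)+O(\eta)\|\pi\|_{L^2(Q)}.$$
Thus $\|\pi\|_{L^2(Q)}=O(1)$, and $|D^jw|=O(1)$ on $V/h$ for $0\le j\le k$.

It follows that $w$ oscillates by $O(\eta^{\min(s,1)})$ on each rescaled block. Using (3.4) again, we obtain
$$\|w\|_{L^2(V/h)}\le(1+o(1))e(V)+O(\eta^{\min(s,1)}R^{d/2})=e(V)+o(1).$$

Take a smooth $\zeta_0$ with values in $[0,1]$, with $\zeta_0(0)=1$, and with support in the ball of radius $1/2$. Put
$$\zeta(y)=1-\Big(1-\zeta_0\Big(\frac{y-x/h}R\Big)\Big)\Big(1-\zeta_0\Big(\frac{y-x'/h}R\Big)\Big).$$
This function is supported in $V/h$. By Lemma 2.2(i), $\tilde u=v+\zeta w$ has the required properties. □

**Theorem 3.3 (Outer Approximation)** *Under the assumptions of Theorem 2.1, the set $C^\theta$ satisfies (2.1) for every $n$, and it satisfies (2.2) with $\rho=(\Gamma_\theta(t)+o(1))\psi_n$, uniformly over the model.*

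*Proof.* Coverage is Lemma 3.1. Fix $x'\in\Psi_0$. For large $n$, with probability at least $1-\alpha_n$, the pair $(m,x')$ is $0$-admissible and (3.3) holds. We work on this event.

Let $(f,x)$ be $\theta$-admissible, and define $u,v$ as in Lemma 3.2. Then $v(x/h)=\sup v$. Write $\sigma(f,V)=S(f,V)^2/(2\ell)$. Whenever we apply (2.4) or (2.5) to $\tilde u$ and $v$, we first divide both by $1+o(1)$, so that they lie in $\Sigma$.

*Case 1: $W(x)$ and $W(x')$ intersect.* Their union $V$ lies in $W^*(x)\cap W^*(x')$. By (3.1) and (3.2),
$$e(V)\le\sqrt{\theta+t}+\sqrt t+o(1).$$
Lemma 3.2 and (2.5) give $m(x')-m(x)\le(G_\theta(t)+o(1))\psi$.

*Case 2: the windows are disjoint.* Then $\sigma$ is additive over them. Put
$$p=\min\{t,(\sigma(f,W(x'))-1)_+\},\qquad q=\min\{t,\sigma(m,W(x'))\}.$$
Up to terms $o(1)$, (3.1) and (3.2) imply
$$\sigma(f,W(x'))\le1+p,\qquad\sigma(f,W(x))\le\theta+t-p,$$
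$$\sigma(m,W(x'))\le q,\qquad\sigma(m,W(x))\le1+t-q.$$
For the bound on $\sigma(f,W(x))$, use the first condition in (3.1) if $p=0$ and the third if $p>0$.

Now apply Lemma 3.2 to each window separately. By (2.4),
$$\begin{aligned}\frac{m(x')-m(x)}\psi&=\big(u(x'/h)-\sup v\big)+\big(v(x/h)-u(x/h)\big)\\&\le b\,e(W(x'))^r+a'e(W(x))^r+o(1)\le F_\theta(t)+o(1).\end{aligned}$$
All error terms are uniform in $(f,x)$ and over the model. □

## 4. Lower bound for the tolerance

We first turn nearly extremal functions into compactly supported profiles.

**Lemma 4.1** *Let $\delta,\varepsilon>0$. For each of the following properties there is a pair of compactly supported functions in $\Sigma$, at $L^2$ distance at most $\delta$, that has it.*

*(a) The only maximizer of $\varphi$ is $0$, $\tilde\varphi\le0$, and $\tilde\varphi(0)\le-a'\delta^r+\varepsilon$.*

*(b) $v\le0$ and $u(0)\ge b\delta^r-\varepsilon$.*

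*(c) The only maximizer of $\varphi$ is $0$, and $\tilde\varphi(z)-\tilde\varphi(0)\ge c\delta^r-\varepsilon$ for some $z$.*

*Proof.* By Lemma 2.2(ii), any pair in $\Sigma$ can be made compactly supported within $\Sigma$: multiply both functions by $\zeta_\Lambda$ and divide by a number slightly above one. This preserves signs, does not increase the distance, and changes finitely many prescribed values arbitrarily little. Applied to a dilated, nearly extremal pair for $b$, it gives (b).

For (a), take a compactly supported $w\in\Sigma$ with $\|w\|\le\delta/2$ and $w(0)$ close to $a(\delta/2)^r$. After a translation and a change of sign, $w(0)=\max|w|$. Start from $\varphi=w-w(0)$ and $\tilde\varphi=-w-w(0)$. For (c), start from a dilated, nearly extremal pair $(\varphi,\tilde\varphi)=(v,u)$ for $c$, normalized by $v(0)=0$.

In both cases $\varphi\le0=\varphi(0)$, and this survives the cutoff. Add to $\varphi$ a small multiple of a smooth nonnegative bump whose only maximizer is $0$. Dividing both functions once more by a number slightly above one restores the bounds on the seminorms and on the distance. □

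Fix a finite list of compactly supported profiles in $\Sigma$, including zero. Take a grid of points $x_j$ with spacing $Kh$, lying in $\chi$ at distance at least $Kh$ from its boundary. By (2.3), there are $e^{(1+o(1))\ell}$ of them. A *test function* has the form
$$f(x)=\psi\sum_j\varphi_j\big((x-x_j)/h\big),$$
with each $\varphi_j$ taken from the list.

Choose the constant $K$ so large that the supports lie in $\chi$ and are separated by $K'h$, where $(K')^\beta\ge2\max_j\sup|D^k\varphi_j|$. Then $[f]\le L$, and $f\in\mathcal F$ for large $n$.

Fix a density satisfying (A2) that equals $g_0$ on $\chi$. Let $P_f$ be the law of the sample with this design and with $Y\in\{-1,1\}$, $E(Y\mid X)=f(X)$.

Suppose that $f$ has the profile $\varphi$ at all points of an index set $I$. Suppose also that
$$\log|I|=(\nu+o(1))\ell,\qquad\|\varphi^\circ-\varphi\|^2\le\lambda.$$
A *replacement of type $(\lambda,\nu)$* draws $j$ uniformly from $I$ and changes the profile at $x_j$ to $\varphi^\circ$.

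**Lemma 4.2** *Let $Q$ be the law of the sample after one replacement in $f$, or after two independent replacements on disjoint index sets. Then, for every event $A$,*
$$Q(A)\le\gamma_nP_f(A)+o(1),\qquad\log\gamma_n\le\Big(\sum(\lambda-\nu)_++o(1)\Big)\ell,$$
*where the sum runs over the replacements. If each replacement has $\lambda<\nu$ or $\lambda=0$, one can take $\gamma_n=1+o(1)$. The bounds are uniform in $A$ and in the arrangement of the profiles.*

*Proof.* Let $P_j$ be the law after the change at $x_j$, and let $\mathcal L_j=dP_j/dP_f$. Under $P_f$, given the design, the $\mathcal L_j$ are independent with mean one. The density $dQ/dP_f$ is the product of the averages $\bar{\mathcal L}=|I|^{-1}\sum_{j\in I}\mathcal L_j$, one for each replacement. The distribution of either average is unaffected by the other replacement, so we bound them separately.

For $\pm1$ variables with means $\mu_1,\mu_2=o(1)$, the log-likelihood ratio has mean $(1+o(1))(\mu_1-\mu_2)^2/2$ and second moment $O((\mu_1-\mu_2)^2)$. By (2.3), under $P_j$ the variable $\log\mathcal L_j$ has mean at most $(\lambda+o(1))\ell$ and variance $O(\ell)$. Hence there is $T=e^{(\lambda+o(1))\ell}$ with $P_j(\mathcal L_j>T)\to0$. This probability does not depend on $j$.

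Under $P_j$ the other ratios still have mean one. By Markov's inequality, with $Q$-probability $1-o(1)$,
$$\bar{\mathcal L}\le T/|I|+\ell\le e^{((\lambda-\nu)_++o(1))\ell}.$$

If $\lambda<\nu$, truncate each $\mathcal L_j$ at $T$. The truncated variables have conditional variance at most $T$, so
$$E_f|\bar{\mathcal L}-1|\le2P_j(\mathcal L_j>T)+\sqrt{T/|I|}\to0.$$
Consequently $\bar{\mathcal L}\to1$ in $Q$-probability as well. If $\lambda=0$, then $\bar{\mathcal L}=1$.

In all cases $Q(dQ/dP_f>\gamma_n)\to0$ for a sequence $\gamma_n$ as stated, which proves the lemma. □

**Theorem 4.3 (Lower Bound)** *Under the assumptions of Theorem 2.1,*
$$\liminf_{n\to\infty}\rho_\theta(n,\alpha_n)/\psi_n\ge\Gamma_\theta(t).$$

*Proof.* Let $C$ satisfy (2.1) and (2.2). Fix $\omega\in(0,1)$ and $\varepsilon>0$.

*The bound $F_\theta$.* Fix $p,q\in[0,t]$, and put
$$\delta_1=\omega\big(\sqrt{\theta+t-p}+\sqrt{1+t-q}\big),\qquad\delta_2=\omega\big(\sqrt{1+p}+\sqrt q\big).$$
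Take $(\varphi,\tilde\varphi)$ from Lemma 4.1(a) with $\delta=\delta_1$, and $(u,v)$ from Lemma 4.1(b) with $\delta=\delta_2$. On the segments joining these pairs, choose $\varphi^\circ$ and $v^\circ$ such that
$$\|\varphi^\circ-\varphi\|^2\le\omega^2(\theta+t-p),\qquad\|\varphi^\circ-\tilde\varphi\|^2\le\omega^2(1+t-q),$$
$$\|v^\circ-v\|^2\le\omega^2(1+p),\qquad\|v^\circ-u\|^2\le\omega^2q.$$

Take disjoint index sets $I_1,I_2$ with $2M$ elements each, where $\log M\sim\ell$. Draw uniformly a set $U\subset I_1$ of size $\theta M$, an index $j\in I_1\setminus U$, and an independent index $i\in I_2$. Define three test functions by the following profiles, with zero at all other grid points.

| | $U$ | $j$ | rest of $I_1$ | $i$ | rest of $I_2$ |
|---|---|---|---|---|---|
| $f_0$ | $\varphi$ | $\varphi$ | $\tilde\varphi$ | $v$ | $v$ |
| $f^\circ$ | $\varphi$ | $\varphi^\circ$ | $\tilde\varphi$ | $v^\circ$ | $v$ |
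| $f_1$ | $\varphi$ | $\tilde\varphi$ | $\tilde\varphi$ | $u$ | $v$ |

Generate the sample from $f^\circ$, and let $\pi_n$ be the overall probability that $x_j\notin C$.

First condition on $U\cup\{j\}$. This fixes $f_0$, whose modes are exactly the $x_l$ with $l\in U\cup\{j\}$. For $\theta=0$ there is only one mode. So for either $\theta$, the event that $C$ misses some mode has $P_{f_0}$-probability at most $\alpha_n$.

Under this conditioning, $j$ is uniform on a set of $\theta M+1$ indices. Thus $f^\circ$ arises from $f_0$ by replacements of types $(\omega^2(\theta+t-p),\theta)$ and $(\omega^2(1+p),1)$. Lemma 4.2 gives
$$\pi_n\le\gamma_n\alpha_n+o(1).\tag{4.1}$$

Next condition on $(U,i)$. This fixes $f_1$. Suppose that $\rho<\psi(u(0)-\tilde\varphi(0))$. Then no $x_l$ with $l\in I_1\setminus U$ is $\rho$-optimal for $f_1$. So $C$ contains one of these points with $P_{f_1}$-probability at most $\alpha_n$.

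The function $f^\circ$ arises from $f_1$ by replacements of types $(\omega^2(1+t-q),1)$ and $(\omega^2q,0)$, the second on the index set $\{i\}$. Hence
$$1-\pi_n\le\gamma_n\alpha_n+o(1).\tag{4.2}$$

In both applications, $\sum(\lambda-\nu)_+\le\omega^2t$. If $t>0$, then $\gamma_n\alpha_n\to0$. If $t=0$, every replacement has $\lambda<\nu$ or $\lambda=0$, so $\gamma_n\to1$ and $\limsup2\gamma_n\alpha_n<1$. In either case, (4.1) and (4.2) are incompatible for large $n$. Therefore, for large $n$,
$$\rho/\psi\ge u(0)-\tilde\varphi(0)\ge b\delta_2^r+a'\delta_1^r-2\varepsilon.$$
Let $\varepsilon\to0$ and $\omega\to1$, and maximize over $p,q$.

*The bound $G_\theta$.* We may assume that $\theta+t>0$. Take $(\varphi,\tilde\varphi)$ and $z$ from Lemma 4.1(c) with $\delta=\omega(\sqrt{\theta+t}+\sqrt t)$. Choose $\varphi^\circ$ on the segment between them, within $\omega\sqrt{\theta+t}$ of $\varphi$ and within $\omega\sqrt t$ of $\tilde\varphi$. Enlarge $K$ so that $x_j+hz$ avoids the supports at the other grid points.

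Let $f_0$ have the profile $\varphi$ at $\theta M+1$ grid points and zero elsewhere. Draw one of these points $x_j$ uniformly. Changing its profile to $\varphi^\circ$ gives $f^\circ$, and changing it to $\tilde\varphi$ gives $f_1$.

Now $f^\circ$ arises from $f_0$ by a replacement of type $(\omega^2(\theta+t),\theta)$. Given $j$, it arises from $f_1$ by one of type $(\omega^2t,0)$. The point $x_j$ is a mode of $f_0$. If $\rho<\psi(\tilde\varphi(z)-\tilde\varphi(0))$, it is not $\rho$-optimal for $f_1$. Then (4.1) and (4.2) hold with the same bounds on $\gamma_n$, which is again impossible. Hence $\rho/\psi\ge c\delta^r-\varepsilon$ for large $n$, and we let $\varepsilon\to0$ and $\omega\to1$. □

## Choice of the confidence level

At a fixed level the distant points determine the tolerance, since $G_\theta(0)<F_\theta(0)$. Whether they still do at high confidence depends on the smoothness.

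**Proposition 4.4** *(i) If $s\le1$, then $a=b=\|(1-|\cdot|^s)_+\|^{-r}$, and $\Gamma_\theta(t)=F_\theta(t)$ for all $t$.*

*(ii) If $d=1$ and $s$ is a sufficiently large integer, then $G_\theta(t)>F_\theta(t)$ for all sufficiently large $t$.*

*Proof.* (i) If $u\in\Sigma$ and $v\le0$, then $(u-v)_+\ge(u(0)-|\cdot|^s)_+$. The function on the right belongs to $\Sigma$, and this gives the formula for $a$ and $b$.

Let $u,v,z$ be admissible for $c$, with $v(0)=0$, and put $w=u-v$. Then
$$w(y)\ge u(z)-|y-z|^s,\qquad -w(y)\ge-u(0)-2|y|^s.$$
So $u(z)\le b\|w_+\|^r$ and $-u(0)\le a'\|w_-\|^r$. It follows that $c\le b\lambda^{r/2}+a'(1-\lambda)^{r/2}$ for some $\lambda\in[0,1]$. Taking $p=q=\lambda t$ and comparing the square roots term by term gives $G_\theta(t)\le F_\theta(t)$.

(ii) By $b\le a'$, concavity and Minkowski's inequality,
$$F_\theta(t)\le2^{1-r/2}a'\big(\sqrt{2+t}+\sqrt{1+t}\big)^r.$$
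It therefore suffices to show that $c>2^{2-3r/2}a$. The factor $2^{2-3r/2}$ tends to $\sqrt2$ as $s\to\infty$.

Let $\kappa(y)=\sin y/(\pi y)$ and $z=3\pi/2$. Let $u$ be $\kappa(\cdot-z)-\kappa$, normalized to have norm one. Its Fourier transform is supported in $[-1,1]$, so $|u^{(s)}|\le\pi^{-1/2}$ and $u\in\Sigma$. With $v=0$ we obtain
$$c^2\ge(u(z)-u(0))^2=2(\kappa(0)-\kappa(z))>2.4/\pi.$$

Next take a kernel $K$ whose Fourier transform $\hat K$ is smooth, has values in $[0,1]$, equals one on $[-1.05,1.05]$, and vanishes outside $[-1.1,1.1]$. For $u\in\Sigma\cap L^2$,
$$u=K*u+K_s*u^{(s)},\qquad\hat K_s(\xi)=(1-\hat K(\xi))/(i\xi)^s.$$
Here $\|K_s\|_{L^1}=O(\|\hat K_s\|+\|\hat K_s'\|)=O(s\,1.05^{-s})$. Hence $\limsup_{s\to\infty}2a^2\le2\|K\|^2\le2.2/\pi$. □

## Appendix

We evaluate the constants in (2.6) in two further cases.

**The case $s>2$.** Here $b=a'$. Indeed, take a compactly supported $w\in\Sigma$ with $\|w\|\le1/2$ and with $w(0)=\max|w|$ close to $2^{-r}a$. Since $k\ge2$, we have $w(0)-w(y)\le K|y|^2$ for some $K$, and quadratic polynomials have seminorm zero. The functions
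$$u=w+w(0)-K|\cdot|^2,\qquad v=-w+w(0)-K|\cdot|^2$$
are therefore admissible for $b$, and $u(0)=2w(0)$. Thus $b\ge a'$. The reverse inequality was noted in Section 2.

**The case $s=2$, $d=1$.** This is the smoothness considered in [SV12]. Put
$$\gamma=\Big(\frac{\sqrt{33}-1}{24}\Big)^{1/2},\qquad \mathcal I(z)=2\Big(\frac12+z\Big)^{-5/2}\Big(\frac2{15}+\frac{2z}3+z^2+\frac{2z^3}5\Big).$$
We claim that
$$a=\mathcal I(\gamma)^{-2/5}=0.8440\ldots,\qquad b=\mathcal I(\gamma/2)^{-2/5}=0.8474\ldots.$$
The value of $a$ is known [Leo97]. We derive it along with $b$.

We use the classical solution of Fuller's problem [ZB94]. There is a $C^1$ function $\xi$ on $[0,\infty)$, with bounded support and Lipschitz derivative, such that
$$\xi(0)=\gamma,\qquad\xi'(0)=-1,\qquad|\xi'|\le1.$$
Its adjoint function $Z_0(y)=\int_y^\infty(x-y)\xi(x)\,dx$ satisfies $Z_0(0)=0$ and $\xi''=-\operatorname{sign}Z_0$ almost everywhere.

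The function $\xi^2/2-Z_0'\xi'-|Z_0|$ has derivative zero and bounded support, so it vanishes. Evaluating it at zero gives $\int\xi=\gamma^2/2$. Integrating it gives $\int\xi^2=4\int|Z_0|$. Integration by parts also gives $\int\xi^2=\int Z_0''\xi=\gamma^3/2-\int|Z_0|$. Hence $\int\xi^2=2\gamma^3/5$.

For $j\in\{1,2\}$, put $y_j=(1/2+\gamma/j)^{-1/2}$ and define
$$w(y)=\begin{cases}1-y^2/2,&|y|\le y_j,\\ (y_j^2/j)\,\xi\big(j(|y|-y_j)/y_j\big),&|y|>y_j.\end{cases}$$
This function is $C^1$, and $\|w\|^2=\mathcal I(\gamma/j)$.

Let $Z(y)=\int_{|y|}^\infty(x-|y|)w(x)\,dx$ and $A=\int_{y_j}^\infty w>0$. Then $Z(\pm y_j)=0$, $Z>0$ on $(-y_j,y_j)$, and $w''=-j\operatorname{sign}Z$ outside this interval. For $\tilde u\in\Sigma$ with $\tilde u(0)=1$, Taylor's formula gives
$$\int w\tilde u=\int w+\int Z\tilde u''\ge\int w-\int|Z|.\tag{A.1}$$

For $j=1$ we have $w\in\Sigma$, and $\tilde u=w$ gives equality. By the Cauchy–Schwarz inequality, every such $\tilde u$ has $\|\tilde u\|\ge\|w\|$. Dilation yields the formula for $a$.

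For $j=2$, let $v$ be the even $C^1$ function that vanishes on $[-y_2,y_2]$ and has $v''=-w''/2$ elsewhere. For $y>y_2$ we have $v'=-(w'+y_2)/2\le0$, so $v\le0$. Both $v$ and $u=v+w$ belong to $\Sigma$, and $u$ gives equality in (A.1).

For any $\tilde v\in\Sigma$ with $\tilde v\le0$, Taylor's formula at $\pm y_2$ gives
$$\int w\tilde v=\int_{-y_2}^{y_2}w\tilde v+A\big(\tilde v(y_2)+\tilde v(-y_2)\big)+\int_{|y|>y_2}Z\tilde v''\le\int_{|y|>y_2}|Z|=\int wv.$$
Together with (A.1), this shows that $\int w(\tilde u-\tilde v)\ge\|w\|^2$. So $\|\tilde u-\tilde v\|\ge\|w\|$, with equality for $(u,v)$. Dilation yields the formula for $b$.

The table lists the optimal tolerances at a fixed level, in units of $a\psi_n$. Decimals are rounded. With $\beta_n=a\psi_n$, the argument (1.2) gives $4$ in every row.

| Smoothness | $b/a$ | One mode: $\Gamma_0(0)/a$ | All modes: $\Gamma_1(0)/a$ |
|---|---|---|---|
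| $s\le1$, any $d$ | $1$ | $1+2^{1-r}$ | $3$ |
| $s=2$, $d=1$ | $1.004$ | $2.153$ | $3.004$ |
| $s>2$, any $d$ | $2^{1-r}$ | $2^{2-r}$ | $2+2^{1-r}$ |

For $d=1$ the last column jumps at $s=2$, since its limit from the right is $2+2^{1/5}\approx3.149$. In the remaining cases with $1<s\le2$ we have no closed form for $b$. Theorem 2.1 still applies there, and $3\le\Gamma_1(0)/a\le2+2^{1-r}<4$.

## References

[BNST18] C. Butucea, M. Ndaoud, N. Stepanova, A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.* 46 (2018).

[DK01] P. L. Davies, A. Kovac. Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29 (2001).

[Don94] D. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99 (1994).

[DS01] L. Dümbgen, V. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29 (2001).

[HKZ12] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17 (2012).

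[Kor93] A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38 (1993).

[Kor96] A. Korostelev. A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* 24 (1996).

[KR25] I. Kim, A. Ramdas. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

[Leo97] S. Leonov. On the solution of an optimal recovery problem and its applications in nonparametric regression. *Math. Methods Statist.* 6 (1997).

[Lep93] O. Lepskii. Estimation of the maximum of a nonparametric signal to within a constant. *Theory Probab. Appl.* 38 (1993), 152–158.

[LT00] O. Lepski, A. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* 117 (2000).

[Min13] S. Minsker. Estimation of extreme values and associated level sets of a regression function via selective sampling. *Proc. COLT* (2013).

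[Pf03] G. Pflug. Stochastic optimization and statistical inference. In *Stochastic Programming*, Handbooks in OR & MS 10, Elsevier (2003).

[RD08] A. Rohde, L. Dümbgen. Adaptive confidence sets for the optimal approximating model. arXiv:0802.3276.

[SV12] T. Sinotina, S. Vogel. Universal confidence sets for the mode of a regression function. *IMA J. Manag. Math.* 23 (2012). Statements and numbering refer to the preprint version.

[Vog08] S. Vogel. Universal confidence sets for solutions of optimization problems. *SIAM J. Optim.* 19 (2008).

[ZB94] M. Zelikin, V. Borisov. *Theory of Chattering Control.* Birkhäuser (1994).

[ZWWN26] Y. Zheng, H. Wang, W. Wang, S. H. Ng. Simultaneous near-optimal region identification in continuous simulation optimization: minimax complexity and adaptive sampling. arXiv:2611.13489.
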